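# Time and Energy-Optimal Lane Changes for Many Cooperating Vehicles: An Approximation Scheme Under a Fixed Reserve, and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Connected and Automated Vehicles (CAVs) that must position themselves for any given set of simultaneous lane changes, subject to speed-dependent safe distances and to speed and acceleration limits. The cost combines maneuver time and energy, and the final order of the vehicles is part of the decision. We assume fixed bounds on the number of lanes, the maneuver time and the physical parameters, a positive headway time, and a fixed margin in the initial gaps. We also fix a reserve $\eta>0$. The benchmark is the best maneuver, over all orders, that stays $\eta$ inside the speed and acceleration limits. Whenever such a maneuver exists, we compute an exactly feasible one whose cost exceeds the benchmark by at most $\varepsilon N$. The running time is linear in $N$ and polynomial in $1/\varepsilon$ and in the bit length of a single input number. The proof shows that, once terminal states are fixed coarsely, each vehicle's control depends exponentially weakly on distant traffic. Conversely, exact optimization is NP-hard already for identical vehicles on two lanes, and under the Exponential Time Hypothesis a power of $1/\varepsilon$ is unavoidable.

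## I. Introduction

In dense traffic, a vehicle can often change lanes only if others make room for it. Chen, Cassandras and Tahmasbi-Sarvestani [1] posed the creation of this room as a time and energy-optimal control problem for one lane-changing CAV and two cooperating CAVs. They fix the terminal time, then the terminal positions, and then derive each control analytically, using a constant safe distance for the lane-changing vehicle. Later work added the lateral phase [2], the choice of the cooperating pair together with a measure of traffic disruption [3], and human-driven neighbors [4]. In [3], several lane changes are handled one after another.

When many vehicles change lanes, their maneuvers interact. Opening one gap closes the next, and the possible final orders are exponentially many. Methods for this setting use priorities [5], bi-level search [6] or distributed model predictive control [7]. Polynomial algorithms and hardness results are known for a cellular model of lane changing [8] and for scheduling models of merging [9], [10], in which there is no acceleration cost. We know of no polynomial-time method with a global performance guarantee for the many-vehicle form of the problem in [1].

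Dynamic programming along the road does not directly give such a method. A vehicle constrains its follower through its whole trajectory, and an $\varepsilon$-net of trajectories has size exponential in a power of $1/\varepsilon$.

We show that the speed-dependent safe distance, which complicates closed-form analysis, removes this obstacle. The results hold under Assumption 1 below: bounded parameters, a positive headway time and a margin in the initial gaps.

1. Fix the terminal states to constant precision, consistently with some maneuver that keeps a reserve from the speed and acceleration limits. In the resulting convex problem, each control is determined up to $Ce^{-R/C}$ by the traffic within distance $R$ (Theorem 1).
2. For a fixed reserve $\eta$, the best maneuver with that reserve can be matched up to $\varepsilon N$ in time linear in $N$ and polynomial in $1/\varepsilon$. The optimization is joint over the order, the time and all controls (Theorem 2). This approximates the true optimum whenever an optimal maneuver has reserve $\eta$.
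3. Even in that case, exact optimization is NP-hard for identical vehicles on two lanes, with the headway time and limits used in [1] (Theorem 3).

Exponential decay is classical for inverses of banded matrices [11]. Shin, Anitescu and Zavala [12] proved it for small perturbations of finite-dimensional nonlinear programs with linearly independent active constraints. Gómez, Han and Lozano [13] used the decay of banded inverses to obtain an approximation scheme for quadratic problems with indicator variables. We pass from decay to a shortest path problem by the same principle. The new difficulty is to obtain decay for continuous-time state constraints and terminal constraints whose active sets are unknown and may be dependent. Our estimates use exponential weights in the manner of Combes and Thomas [14]. The hardness proof embeds a half-product problem in the sense of [15].

Section II states the problem. Section III develops the approximation scheme, Section IV constructs the hard instances, and Section V lists what remains open.

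## II. Problem Formulation

There are $N$ CAVs, each with an initial lane and a target lane, which may coincide. Each lane may also be headed by one uncontrollable vehicle that keeps its lane and its speed, like vehicle $U$ in [1]. As in [1], we treat the longitudinal phase $[0,T]$ that precedes the lateral shift. The dynamics are
$$\dot x_i=v_i,\qquad \dot v_i=u_i, \tag{1}$$
with $q_i=x_i(0)$ and $v_i(0)$ given. Every CAV must satisfy
$$u_{i\min}\le u_i(t)\le u_{i\max},\qquad v_{i\min}\le v_i(t)\le v_{i\max}. \tag{2}$$

The safe distance is $\phi v_i+\delta$. Thus vehicle $i$ claims the interval $[x_i,y_i]$ of road, where
$$y_i=x_i+\phi v_i+\delta .$$
If $i$ has a predecessor $p(i)$ in its initial lane, we require
$$h_i(t):=x_{p(i)}(t)-y_i(t)\ge 0,\qquad t\in[0,T]. \tag{3}$$
Two vehicles *conflict* if the sets of lanes they occupy during the lateral shift intersect. Every conflicting pair must satisfy
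$$y_j(T)\le x_i(T)\quad\text{or}\quad y_i(T)\le x_j(T). \tag{4}$$
A maneuver $(T,u)$ with $T\in[T_{\min},T_{\max}]$ is *feasible* if it satisfies (1)–(4). The objective is to minimize
$$J=w_tT+\sum_i w_i\|u_i\|^2 , \tag{5}$$
where $w_t\ge0$, sums run over the CAVs, and $\|\cdot\|$ is the norm of $L^2(0,T)$. This is problem (3) of [1] with closed constraints, any number of vehicles and a free choice of gaps.

**Assumption 1.** For a fixed integer $K\ge2$:

- there are at most $K$ lanes;
- $\phi,\ \delta,\ T_{\min},\ T_{\max},\ w_i,\ u_{i\max},\ -u_{i\min}$ lie in $[1/K,K]$;
- all initial speeds and speed limits lie in $[0,K]$;
- $h_i(0)\ge1/K$ for every vehicle that has a predecessor.

Controls have *reserve* $\eta$ if they satisfy (2) with both intervals shortened by $\eta$ at each end. No reserve is required in (3) or (4). Let $J_\eta$ be the infimum of $J$ over feasible maneuvers with reserve $\eta$, and let $J^*=J_0$. All data are rational, and $B$ bounds the bit length of each input number.

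We fix $\eta$ and put $\vartheta=\eta/4$. Decreasing $\eta$ only strengthens our guarantee, so we take $\eta$ rational and at most $1/K$. The letter $C$ denotes constants that may change from line to line. They depend only on $K$ through Lemma 5, and on $K$ and $\eta$ afterwards. Set
$$D=3K^2,\qquad \gamma=\frac1{4K^2(D+2)},\qquad \tau=\frac\gamma D .$$
Two vehicles are *near* if $|q_i-q_j|\le D$. We use three elementary facts.

**(F1)** An interval of length $s\ge1$ contains at most $2K^2s$ of the points $q_i$.

**(F2)** Under (2), $x_i$ and $y_i$ stay in $[q_i,q_i+D]$. Hence pairs that are not near satisfy (3) and (4) automatically.

**(F3)** Under (2), $x_i,y_i,h_i$ are $D$-Lipschitz. Hence (3) holds automatically on $[0,\tau]$. It also holds on $[T-\tau,T]$ if $h_i(T)\ge\gamma$.

## III. Optimal Control Solution

A positive headway time allows a single vehicle to shorten its interval at both ends. Let $\psi(t)=3(t/\tau)^2-2(t/\tau)^3$ on $[0,\tau]$, and $\psi(t)=1$ for $t\ge\tau$.

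**Lemma 1.** There is a piecewise polynomial control $b$ with $\|b\|_\infty\le C$ such that adding $b$ to $u_i$ raises $x_i$ by at least 1 and lowers $y_i$ by at least 1 throughout $[\tau,T]$.

Consequently, suppose that $u$ has reserve $r$ and violates (3) and (4) by at most $s\le\min\{1,r/C\}$. Then adding $sb$ to the control of every CAV gives a feasible maneuver with reserve $r-Cs$, at an extra cost of at most $CsN$.

*Proof:* Let $n=2K(K+1)$, $z(t)=\psi(t)(1+T-t)^n$ and $b=\ddot z$. Then $z(0)=\dot z(0)=0$. On $[\tau,T]$ we have $z\ge1$ and
$$z+\phi\dot z=z\Big(1-\frac{\phi n}{1+T-t}\Big)\le-z\le-1 .$$
Every constraint involves at least one CAV. So adding $sb$ restores (4), and restores (3) on $[\tau,T]$. Speeds and accelerations change by at most $Cs$, and (F3) gives (3) on $[0,\tau]$. ∎

**Terminal time specification.** Let $\varepsilon$ be small in terms of $K$ and $\eta$, with $1/\varepsilon$ an integer. Let $\mathcal T$ consist of the points $T_{\min},T_{\min}+\varepsilon,T_{\min}+2\varepsilon,\dots$ that do not exceed $T_{\max}$.

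Suppose $J_\eta<\infty$, and take a feasible maneuver with reserve $\eta$ and cost at most $J_\eta+\varepsilon$. Stop it at the last point of $\mathcal T$ not after its terminal time. This violates (4) by at most $2D\varepsilon$. By Lemma 1, there is a feasible *reference maneuver* $(T,u^*)$ with
$$T\in\mathcal T,\qquad u^*\text{ of reserve }3\vartheta,\qquad J(T,u^*)\le J_\eta+C\varepsilon N. \tag{6}$$
Through Theorem 1, we use only that $u^*$ is feasible and has reserve $3\vartheta$.

**Terminal position specification.** We specify terminal positions only to the precision $\gamma$, which does not depend on $\varepsilon$. A *plan* assigns to every vehicle two integer *labels* $k_i^x,k_i^y$ with $\gamma k_i^x,\gamma k_i^y\in[q_i-1,q_i+D]$. Each vehicle has at most $C$ possible pairs of labels. The *constraints of the plan* are:

**(a)** $x_i(T)\ge\gamma k_i^x$ and $y_i(T)\le\gamma(k_i^y+1)$, for every CAV $i$.

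**(b)** $y_j(T)\le x_i(T)$, for every ordered conflicting pair with $k_j^y=k_i^x$.

**(c)** $h_i(t)\ge0$, for every CAV $i$ that is near its predecessor. Here $t$ ranges over $[\tau,T]$ if $|k^x_{p(i)}-k_i^y|\le1$, and over $[\tau,T-\tau]$ otherwise.

Each $t$ in (c) counts as a separate constraint. All these constraints are affine in $u$. The plan $\sigma^*$ of the reference maneuver has labels $\lfloor x_i^*(T)/\gamma\rfloor$ and $\lfloor y_i^*(T)/\gamma\rfloor$.

**Lemma 2.** The controls $u^*$ satisfy the constraints of $\sigma^*$. Any controls that satisfy these constraints and (2) are feasible.

*Proof:* For $u^*$, (a) and (c) are clear. If (b) failed, (4) would give $y_i^*(T)\le x_j^*(T)$. Then $y_j^*(T)\ge x_i^*(T)+2\delta$, which contradicts $k_j^y=k_i^x$.

For the second claim, note that uncontrollable vehicles also satisfy the inequalities in (a). Take a conflicting pair with $y_j^*(T)\le x_i^*(T)$, so that $k_j^y\le k_i^x$. The inequality $y_j(T)\le x_i(T)$ follows from (b) if these labels are equal, and from (a) otherwise. Likewise $k_i^y\le k^x_{p(i)}$, so in the second case of (c) we get $h_i(T)\ge\gamma$ from (a). Now (F2) and (F3) give (3). ∎

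A *run* of a plan is a maximal set of consecutive integers that all occur as labels. By (F1), at most $4K^2(D+2)=1/\gamma$ labels $k$ have $\gamma k$ in a given closed unit interval. So a run has at most $1/\gamma$ elements.

The *anchor* of a label is $\gamma$ times the least element of its run. Both anchors of vehicle $i$ are within $D$ of $q_i$. We give each constraint $c$ a *site* $z_c$. For (a) and (b), it is the anchor of the label concerned. For (c), it is the anchor of $k_i^y$. Every vehicle involved in $c$ starts within $2D$ of $z_c$.

### A. Localizing a Change of Controls

To compare two solutions near a point of the road, we would like to multiply their difference by a weight that fades with distance. Doing so vehicle by vehicle destroys feasibility. The next two lemmas provide a small correction that restores it.

Call a CAV $i$ *linked* if $p(i)$ exists, is a CAV and is near $i$. In this subsection, a term indexed by $p(i)$ is zero if $i$ is not linked. Put $i_0=i$, and $i_{n+1}=p(i_n)$ as long as $i_n$ is linked.

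**Lemma 3.** For each CAV let $\xi_i\in\mathbb R$ and $g_i\in H^1(0,T)$, and put $m_i=|\xi_i|+\|g_i\|_{H^1}$. There are control changes $r_i$ whose effects $X_i,Y_i$ on $x_i,y_i$ satisfy
$$X_i(T)=\xi_i,\qquad X_{p(i)}-Y_i=g_i\ \text{ on }[\tau,T],$$
and for which $\|r_i\|\le C\sum_{n\ge0}4^{-n}m_{i_n}$.

*Proof:* Going from front to rear, solve
$$\phi\dot\zeta_i+\zeta_i=\zeta_{p(i)}-g_i,\qquad \zeta_i(T)=\xi_i \tag{7}$$
backward in time on $[0,T]$. Then $\zeta_i=\zeta_i^0+\mathcal V\zeta_{p(i)}$, where $\|\zeta^0_i\|_\infty\le Cm_i$ and
$$(\mathcal Vf)(t)=-\frac1\phi\int_t^Te^{(s-t)/\phi}f(s)\,ds .$$
This is a Volterra operator with bounded kernel, so $\mathcal V^n$ has norm at most $C^n/n!$ on $L^\infty$. Hence $\|\zeta_i\|_\infty\le CS_i$, where $S_i=\sum_n4^{-n}m_{i_n}$.

Since $S_{p(i)}\le4S_i$, equation (7) gives $\|\dot\zeta_i\|\le CS_i$. Its derivative then gives $\|\ddot\zeta_i\|\le CS_i$. Take $r_i=(\psi\zeta_i)''$. Because $\psi(0)=\dot\psi(0)=0$, we have $X_i=\psi\zeta_i$, which equals $\zeta_i$ on $[\tau,T]$. ∎

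For $z_0\in\mathbb R$, $\ell\ge D$ and $\theta\ge0$, define
$$\rho(z)=e^{-|z-z_0|/\ell},\qquad \omega(z)=\max\{\rho(z)-\theta,0\},$$
and write $\rho_i=\rho(q_i)$, $\omega_i=\omega(q_i)$. By (F1), $\sum_i\rho_i\le\sum_i\sqrt{\rho_i}\le C\ell$.

**Lemma 4.** Fix a plan. For every change $d=(d_i)$ of the controls, there is a change $\tilde d$ with the following two properties. First, $\tilde d$ changes the slack of each constraint $c$ by exactly $\omega(z_c)$ times the amount by which $d$ changes it. Second,
$$\sum_i\rho_i^{-1}\|\tilde d_i-\omega_id_i\|^2\le\frac C{\ell^2}\sum_i\rho_i\|d_i\|^2. \tag{8}$$
In particular, if $u$ and $u+d$ both satisfy $c$, then so do $u+\tilde d$ and $u+d-\tilde d$.

*Proof:* Let $X_i,Y_i$ now denote the effects of $d_i$ on $x_i,y_i$. Let $\omega_i^x,\omega_i^y$ be the values of $\omega$ at the anchors of $k_i^x,k_i^y$. Put $\chi(t)=\max\{0,1-(T-t)/\tau\}$ and write $p=p(i)$. Apply Lemma 3 with
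$$\xi_i=(\omega_i^x-\omega_i)X_i(T),$$
$$g_i=(\omega_i^y-\omega_p)X_p-(\omega_i^y-\omega_i)Y_i+(\omega_p^x-\omega_i^y)X_p(T)\,\chi ,$$
and set $\tilde d_i=\omega_id_i+r_i$. The effects of $\tilde d$ satisfy $\tilde X_i(T)=\omega_i^xX_i(T)$ and, on $[\tau,T]$,
$$\tilde X_p-\tilde Y_i=\omega_i^y(X_p-Y_i)+(\omega_p^x-\omega_i^y)X_p(T)\,\chi. \tag{9}$$
At $t=T$ this gives $\tilde Y_i(T)=\omega_i^yY_i(T)$. The first property follows for (a) and (b).

For (c), the last term of (9) vanishes wherever the constraint is imposed. Indeed, if $|k_p^x-k_i^y|\le1$, the two labels lie in one run and $\omega_p^x=\omega_i^y$. Otherwise the constraint is imposed only where $\chi=0$.

All the values of $\omega$ in $\xi_i$ and $g_i$ are taken within $2D$ of $q_i$. They therefore differ by at most $C\rho_i/\ell$, and
$$m_i\le C\rho_i\,(\|d_i\|+\|d_p\|)/\ell .$$
Since $\ell\ge D$, the values of $\rho$ at near vehicles differ by a factor of at most 4. Lemma 3 thus yields
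$$\rho_i^{-1/2}\|r_i\|\le C\sum_n2^{-n}\rho_{i_n}^{-1/2}m_{i_n}.$$
Each map $i\mapsto i_n$ is injective on its domain, so Minkowski's inequality gives (8). The last claim holds because $0\le\omega\le1$. ∎

### B. Optimal Control for a Fixed Plan

Let $U_i$ and $V_i$ be the acceleration and speed intervals in (2), shortened by $3\vartheta$ at each end. Note that $0\in U_i$. For $\kappa\ge1$, define
$$F_i(u_i)=w_i\|u_i\|^2+\kappa\|\operatorname{dist}(u_i,U_i)\|^2+\kappa\|\operatorname{dist}(v_i,V_i)\|^2 .$$
This functional is nonnegative and $(2/K)$-strongly convex, and its gradient is $C\kappa$-Lipschitz. In particular, $\|\nabla F_i\|^2\le C\kappa F_i$. Also $F_i(u_i^*)=w_i\|u_i^*\|^2\le C$.

For any subset $\mathcal S$ of the constraints of $\sigma^*$, let $u^{\mathcal S}$ minimize $\sum_iF_i$ subject to $\mathcal S$ only. It exists and is unique, since the admissible set is closed, convex and contains $u^*$. The next lemma shows that one penalty weight, independent of $N$ and $\varepsilon$, enforces (2) for every vehicle.

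**Lemma 5.** There is $\kappa=\kappa(K,\eta)$ such that every $u^{\mathcal S}$ has reserve $2\vartheta$.

*Proof:* Write $u=u^{\mathcal S}$, $G_j=\nabla F_j(u_j)$ and $d=u^*-u$. Fix a CAV $i$, and apply Lemma 4 with $z_0=q_i$ and $\theta=0$. Since $u+\tilde d$ satisfies $\mathcal S$, we have $\sum_j\langle G_j,\tilde d_j\rangle\ge0$. Convexity and (8) give
$$\begin{aligned}\sum_j\rho_j\big(F_j(u_j)-F_j(u_j^*)\big)&\le-\sum_j\rho_j\langle G_j,d_j\rangle\le\sum_j\langle G_j,\tilde d_j-\rho_jd_j\rangle\\&\le\frac C\ell\Big(\sum_j\rho_j\|G_j\|^2\Big)^{1/2}\Big(\sum_j\rho_j\|d_j\|^2\Big)^{1/2}\\&\le\frac{C\sqrt\kappa}\ell\sum_j\rho_j\big(F_j(u_j)+F_j(u_j^*)\big).\end{aligned}$$
Choose $\ell$ of order $\sqrt\kappa$ so that the last coefficient is at most $1/2$. Then
$$F_i(u_i)\le3\sum_j\rho_jF_j(u_j^*)\le C\sqrt\kappa .$$
Let $a=u_i-\operatorname{proj}_{U_i}u_i$ and $s=v_i-\operatorname{proj}_{V_i}v_i$. It follows that
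$$\|G_i\|\le C\kappa^{3/4},\qquad\|s\|\le C\kappa^{-1/4}.$$

We now make these bounds pointwise. A change $f$ of $u_i$ moves $x_i$ and $y_i$ by at most $2K\|f\|_1$. By Lemma 1, the change $f+2K\|f\|_1b$ therefore decreases no slack. Optimality gives $\langle G_i,f\rangle\ge-C\|G_i\|\,\|f\|_1$ for all $f\in L^2$. Hence $\|G_i\|_\infty\le C\kappa^{3/4}$. On the other hand,
$$G_i(t)=2w_iu_i(t)+2\kappa a(t)+2\kappa\int_t^Ts(t')\,dt' ,$$
and $a(t)u_i(t)\ge0$ because $0\in U_i$. So $\|a\|_\infty\le C\kappa^{-1/4}$.

In particular $s$ is $C$-Lipschitz, and
$$\|s\|_\infty\le C(\|s\|^{2/3}+\|s\|)\le C\kappa^{-1/6}.$$
Both $\|a\|_\infty$ and $\|s\|_\infty$ are at most $\vartheta$ for $\kappa=\lceil(C/\vartheta)^6\rceil$. ∎

Fix this $\kappa$. Let $u^\circ$ be the minimizer under all constraints of $\sigma^*$. The *window* of CAV $i$ with radius $R$ is the set of vehicles $j$ with $|q_j-q_i|\le R$. Let $u^{i,R}$ be the minimizer under the constraints that involve only vehicles in this window. Its $i$th component depends only on $T$ and on the data and labels in the window.

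**Theorem 1.** Let Assumption 1 hold, and let $\sigma^*$ be the plan of a feasible maneuver $(T,u^*)$ with reserve $3\vartheta$. Then $u^\circ$ is feasible, has reserve $2\vartheta$, and costs no more than $u^*$. For every CAV $i$ and every $R>0$,
$$\|u_i^\circ-u_i^{i,R}\|\le Ce^{-R/C},$$
where $C$ depends only on $K$ and $\eta$. If $u^*$ is optimal for its terminal time, then $u^\circ=u^*$.

*Proof:* Feasibility and the reserve follow from Lemmas 2 and 5. Moreover,
$$\sum_jw_j\|u_j^\circ\|^2\le\sum_jF_j(u_j^\circ)\le\sum_jF_j(u_j^*)=\sum_jw_j\|u_j^*\|^2.$$
If $u^*$ is optimal, equality holds throughout, and uniqueness gives $u^\circ=u^*$.

Apply Lemma 4 to $d=u^{i,R}-u^\circ$, with $z_0=q_i$ and $\theta=e^{-(R-2D)/\ell}$. A constraint dropped from the window problem has $|z_c-q_i|\ge R-2D$, so $\omega(z_c)=0$. Thus $u^\circ+\tilde d$ satisfies all constraints, and $u^{i,R}-\tilde d$ satisfies those of the window problem. Adding the two optimality conditions gives
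$$\sum_j\big\langle\nabla F_j(u_j^{i,R})-\nabla F_j(u_j^\circ),\ \tilde d_j\big\rangle\le0 .$$
Strong convexity, the Lipschitz bound on $\nabla F_j$ and (8) now yield
$$\sum_j\omega_j\|d_j\|^2\le\frac C\ell\sum_j\rho_j\|d_j\|^2 .$$
Fix $\ell$ so that $C/\ell\le1/2$. We have $\rho_j-\omega_j\le\sqrt{\theta\rho_j}$, and $\|d_j\|\le C$ by Lemma 5. Therefore
$$\tfrac12\|d_i\|^2\le\tfrac12\sum_j\rho_j\|d_j\|^2\le\sum_j(\rho_j-\omega_j)\|d_j\|^2\le C\sqrt\theta .\qquad∎$$

### C. Optimization Over All Plans

Choose $R=O(\log(1/\varepsilon))$ so that the bound in Theorem 1 is at most $\varepsilon$. Every window then contains at most $n=O(\log(1/\varepsilon))$ vehicles.

**Lemma 6.** Given $T\in\mathcal T$ and a labeling of the window of $i$, a procedure running in time $(B/\varepsilon)^{O(1)}$ either fails or returns a piecewise constant control $\hat u_i$. The values of $\hat u_i$ stay $2\vartheta$ inside the acceleration limits. For the time in (6) and the labels of $\sigma^*$, the procedure succeeds and $\|\hat u_i-u_i^{i,R}\|\le\varepsilon$.

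*Proof:* Take a mesh of $O(1/\Delta)$ cells of length at most $\Delta$ that contains $\tau$ and $T-\tau$. Restrict the controls in the window to be constant on cells and $2\vartheta$ inside the acceleration limits. Impose the window constraints only at mesh points, with tolerance $C\Delta$. Replace the speed integral in $F_j$ by a Riemann sum. The result is a convex quadratic program with rational data. Such programs can be solved exactly, or found infeasible, in polynomial time [16].

Suppose the labels are those of $\sigma^*$. Replacing $u^{i,R}$ by its cell averages changes positions and speeds by $O(\Delta)$. By Jensen's inequality, it does not increase the first two terms of $F_j$. With Lemma 5, this shows that the program is feasible, with value at most $\sum_jF_j(u_j^{i,R})+Cn\Delta$.

Conversely, the solution of the program violates the window constraints by $O(\Delta)$ at all times. Adding an $O(\Delta)$ multiple of $b$ makes it admissible for the window problem, with objective within $Cn\Delta$ of the minimum. Strong convexity gives $\|\hat u_i-u_i^{i,R}\|\le C\sqrt{n\Delta}$. Take $\Delta$ of order $\varepsilon^2/n$. ∎

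For a given $T$, a plan determines one control $\hat u_i$ for each CAV, computed from that CAV's own window. Call the plan *acceptable* if no computation fails, $\hat u$ has reserve $\vartheta$, and all near pairs satisfy (3) and (4) up to $8K^2\varepsilon$.

**Algorithm 1:**

1. For every $T\in\mathcal T$, every CAV $i$ and every labeling of its window, compute $\hat u_i$. Round $w_i\|\hat u_i\|^2$ up to a multiple of $\varepsilon$.
2. Find a time $T\in\mathcal T$ and an acceptable plan that minimize $w_tT$ plus the sum of the rounded energies. If there are none, report that $J_\eta=\infty$.
3. Return $T$ and the controls $\hat u_i+8K^2\varepsilon\, b$.

**Theorem 2.** Fix $K$ and $\eta>0$. There is $c=c(K,\eta)$ such that, for every instance satisfying Assumption 1 and every $\varepsilon\in(0,1/2]$, Algorithm 1 with accuracy parameter $1/\lceil c/\varepsilon\rceil$ runs in time
$$O\big(N(B/\varepsilon)^c\big).$$
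Any maneuver it returns satisfies (1)–(4) exactly. If $J_\eta<\infty$, it returns a maneuver with
$$J\le J_\eta+\varepsilon N .$$

*Proof:* It suffices to obtain the error $C\varepsilon N$ with a small accuracy parameter $\varepsilon$, and then rescale.

For any acceptable plan, (F2) and Lemma 1 show that step 3 gives a feasible maneuver. Its cost is within $C\varepsilon N$ of the value in step 2.

Suppose $J_\eta<\infty$, and consider the time and plan of the reference maneuver (6). Theorem 1 and Lemma 6 give $\|\hat u_i-u_i^\circ\|\le2\varepsilon$ for all $i$. So $x_i,y_i,v_i$ differ from their values under $u^\circ$ by at most $4K^2\varepsilon$. Since $u^\circ$ is feasible with reserve $2\vartheta$, the plan $\sigma^*$ is acceptable. Its value in step 2 is at most $J_\eta+C\varepsilon N$.

It remains to bound the running time. There are $O(1/\varepsilon)$ terminal times and $C^n=\varepsilon^{-O(1)}$ labelings of each window, so step 1 meets the bound.

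For step 2, sort the vehicles by $q_i$. Positions within a lane are distinct, so $\log N=O(B)$. By (F1), each energy term and each acceptance test depends on the labels of at most $M=O(\log(1/\varepsilon))$ consecutive vehicles. The tests involve piecewise quadratic functions with rational coefficients and can be done exactly.

For each $T$, form a layered graph. Its nodes in layer $k$ are the labelings of the last $M$ among the first $k$ vehicles, or of all $k$ if $k<M$. Join consistent labelings in consecutive layers. Charge each energy term, and apply each test, in the layer of the last vehicle on which it depends. The paths that pass all tests are exactly the acceptable plans. The graph is acyclic and has $O(NC^{M+1})=N\varepsilon^{-O(1)}$ arcs, so a shortest path can be found within the stated time. ∎

**Corollary 1.** Let Assumption 1 hold with $w_t\ge1/K$, and fix $\eta>0$. In time polynomial in $N$, $B$ and $1/\varepsilon$, one can compute a maneuver with $J\le(1+\varepsilon)J^*$ in each of the following cases.

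(i) Some optimal maneuver has reserve $\eta$. The computed maneuver is then feasible.

(ii) The problem is feasible and $v_{i\min}\ge\eta$ for all $i$. The computed maneuver then satisfies (3) and (4) exactly and exceeds the limits (2) by at most $\eta$.

*Proof:* We have $J^*\ge K^{-2}$, so apply Theorem 2 with accuracy $\varepsilon/(K^2N)$. In case (i), $J_\eta=J^*$. In case (ii), first widen the limits by $\eta$ and enlarge $K$ accordingly. Every originally feasible maneuver then has reserve $\eta$. ∎

## IV. Hardness Results

We now show that approximation is necessary. The instances use the headway time and limits of [1]: $\phi=1.8$ s, speeds in $[1,33]$ m/s, and accelerations in $[-7,3.3]$ m/s². We take $\delta=2$ m, $w_i=1$ and $T_{\min}=T_{\max}=1.8$ s. There are two lanes and no uncontrollable vehicles. All right-lane vehicles move left and all left-lane vehicles stay, so every pair conflicts.

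**Theorem 3.** There are constants $K$ and $\eta>0$ with the following property. Among the instances just described, consider those that satisfy Assumption 1 and have an optimal maneuver with reserve $\eta$. On this class, deciding whether $J^*$ is at most a given rational number is NP-hard. Under the Exponential Time Hypothesis, no algorithm approximates $J^*$ within $\varepsilon$ on this class in time $(NB)^{O(1)}\varepsilon^{-o(1)}$.

*Proof:* Notation introduced in this proof is local to it. We reduce from the NP-complete problem PARTITION [17]: given positive integers $c_1,\dots,c_n$, is $\sum_js_jc_j=0$ for some signs $s_j=\pm1$?

Take 1.8 s as the unit of time, which multiplies all energies by one constant. Then $T=\phi=1$, speeds must lie in $[1.8,59.4]$, and accelerations must lie in $[-22.68,10.692]$.

**Energy of a fixed order.** Number the vehicles $1,\dots,N$ in a given final order, front first. Let $\bar x_k,\bar y_k$ be the terminal values under zero control, and put $o_k=\bar y_{k+1}-\bar x_k$. For now, keep only the constraints $y_{k+1}(1)\le x_k(1)$. We have
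$$x_k(1)=\bar x_k+\int_0^1(1-t)u_k\,dt,\qquad y_k(1)=\bar y_k+\int_0^1(2-t)u_k\,dt .$$
So the Gram matrix $A$ of these $N-1$ constraints is tridiagonal, with diagonal entries $8/3$ and off-diagonal entries $-5/6$. Diagonal dominance gives $\|A^{-1}\|_\infty\le1$.

Put $\nu=A^{-1}o$ and $\nu_0=\nu_N=0$. The controls
$$u_k(t)=\nu_k(1-t)-\nu_{k-1}(2-t) \tag{10}$$
make all these constraints tight and have energy $o^\top A^{-1}o$. If $\nu\ge0$, they satisfy the Karush–Kuhn–Tucker conditions and are optimal for this relaxed problem.

Let $f_0=0$, $f_1=1$, $f_{k+1}=\frac{16}5f_k-f_{k-1}$ and $g_k=f_{N-k}$. The usual formula for a tridiagonal inverse gives
$$(A^{-1})_{kl}=f_kg_l/W\quad(k\le l),\qquad W=\tfrac56f_N. \tag{11}$$
The differences $\Delta_k=f_k-f_{k-1}$ increase and lie in $[1,4^k]$. For $k\ge2$, we have $\Delta_k/\Delta_{k+1}\in[0.35,0.37]$. Indeed, $\Delta_2/\Delta_3=2.2/6.04$, and the recursion $r\mapsto1/(3.2-r)$ preserves this interval.

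**Construction.** Let $N=4n$. Block $j$ consists of a *head*, two *twins* and a *tail*, intended for places $4j-3,\dots,4j$. The head and one twin start in the left lane. The other twin and the tail start in the right lane.

Let $\mu\in(0,0.01]$ be a small absolute rational constant, fixed below, and put $\lambda=\mu/(2\cdot4^N\max_jc_j)$. With $k=4j-2$, define
$$(\alpha_j,\beta_j)=\frac{\lambda c_j\,\big(\Delta_{N-k+1}+\lambda\Delta_k,\ \ \Delta_{N-k}+\lambda\Delta_{k+1}\big)}{\Delta_{k+1}\Delta_{N-k+1}-\Delta_k\Delta_{N-k}} .$$
The denominator is at least 1. Hence $0<\alpha_j,\beta_j\le\mu$ and $\beta_j/\alpha_j\in[0.34,0.38]$.

Let $d_j\in\mathbb R^{N-1}$ have entries $(\beta_j,-\alpha_j-\beta_j,\alpha_j)$ in places $k-1,k,k+1$, and zeros elsewhere. Substitution gives
$$f\cdot d_j=\Delta_{k+1}\alpha_j-\Delta_k\beta_j=\lambda c_j,\qquad g\cdot d_j=\Delta_{N-k+1}\beta_j-\Delta_{N-k}\alpha_j=\lambda^2c_j. \tag{12}$$
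Let $\nu^0$ have entries $(\mu,6,m_j,\mu)$ in block $j$, with the last entry of the last block omitted, where
$$m_j=6+(6-\mu)\beta_j/\alpha_j\in[8,8.4].$$
This choice makes $\nu^0\cdot d_j=0$.

Give the heads initial speed 8 and the tails initial speed 26. Provisionally give the two twins of each block the same initial state. The equation $o=A\nu^0$ then determines the twins' speeds and, up to a translation, all initial positions.

Finally, change the twins' initial states so that $(\bar x,\bar y)$ moves by $(\alpha_j,\beta_j)$ for the left twin and by $-(\alpha_j,\beta_j)$ for the right twin. This completes the instance, which has polynomial bit length.

Call an order *regular* if the blocks appear in sequence, each as head, twins, tail. Put $s_j=1$ if the left twin of block $j$ ends in front, and $s_j=-1$ otherwise. For a regular order,
$$o=A\nu^0+\sum_js_jd_j .$$
To check the sign of $\nu$, note that $\Delta_{k+1}\ge2\Delta_k$ and $\Delta_{k+1}\ge\Delta_3>6$. So the denominator in the definition of $(\alpha_j,\beta_j)$ is at least $3\Delta_{N-k+1}$. This gives $\beta_j\le\alpha_j\le\lambda c_j\le\mu/4$. Hence $\|\nu-\nu^0\|_\infty\le\mu/2$, and $\nu>0$.

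By (11) and (12), the relaxed optimal energy of this order is
$$E_0+\frac{\lambda^3}W\Big(\sum_js_jc_j\Big)^2, \tag{13}$$
where
$$E_0=(\nu^0)^\top A\nu^0+\sum_jd_j^\top A^{-1}d_j-\frac{\lambda^3}W\sum_jc_j^2 .$$

It remains to show that only regular orders are feasible, and that the controls (10) satisfy (2) and (3). We check this in the limiting configuration $\mu=\alpha_j=\beta_j=0$, with arbitrary $m_j\in[8,8.4]$. In the actual instance, controls, speeds and relative positions in adjacent blocks differ from these by $O(\mu)$, uniformly in $n$.

Write $m=m_j$ and $v=14-5m/6\in[7,22/3]$. Measure positions from the twins' starting point.

| Vehicle | $x(0)$ | Initial speed | $u(t)$ | $x(1)$ | $y(1)$ |
|---|---|---|---|---|---|
| head | $2v-1$ | $8$ | $0$ | $2v+7$ | $2v+17$ |
| front twin | $0$ | $v$ | $6(1-t)$ | $v+2$ | $2v+7$ |
| rear twin | $0$ | $v$ | $m(1-t)-6(2-t)$ | $9-m/2$ | $v+2$ |
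| tail | $11m/6-45$ | $26$ | $-m(2-t)$ | $m-19$ | $9-m/2$ |
| next head | $m-37$ | $8$ | $0$ | $m-29$ | $m-19$ |

**Limits.** All speeds lie in $[2.2,26]$ and all controls lie in $[-16.8,6]$. Both ranges are strictly inside the limits.

**Other orders.** Any control satisfying (2) has
$$\max\{x(0)+1.8,\ \bar x-11.34\}\le x(1)\le\bar x+5.346 .$$
So the head ends at or beyond $14.8$, and each twin ends in $[1.8,12.7]$. The tail ends in $[-15.7,1.8]$, and the next head ends at or before $-15.2$. To precede another vehicle in the final order, a vehicle must lead it by at least $\delta=2$. Thus a twin cannot precede its head, a tail cannot precede a twin of its block, and the next head cannot precede the tail. Each exclusion has a positive margin, and every feasible order is regular.

**Safety before the terminal time.** There are four cases.

*Case 1: head and front twin, or rear twin and tail.* Here $h(1)=0$, and respectively
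$$\dot h=2-v+3t^2\le-2,\qquad \dot h=\tfrac76m-12+(2m-12)t-(m-3)t^2\le-1 .$$
In the actual instance $h(1)=0$ still holds exactly. So $h(t)\ge(1-t)/2$ for small $\mu$.

*Case 2: head and rear twin, or front twin and tail.* The front twin's control is strictly larger than the rear twin's. So these gaps are at least those of Case 1, and they are positive at $t=1$. They are therefore positive on all of $[0,1]$.

*Case 3: a twin and the next head.* The twin has $x\ge0$, and the next head has $y\le m-19<0$.

*Case 4: the tail and a twin of the next block,* whose parameters are $m'$ and $v'$. Here $h(0)=3+5(m-m')/6>2$, and $\dot h\ge26-3m/2-(v'+6)>0$.

By compactness, all these margins are uniform in $m,m'\in[8,8.4]$. Fix $\mu$ small enough to preserve them. Then Assumption 1 holds with an absolute $K$, and in every regular order the controls (10) are feasible with an absolute reserve $\eta$. The optimal energy is therefore the minimum of (13) over the signs. It equals $E_0$ if the PARTITION instance is solvable, and is at least $E_0+\lambda^3/W$ otherwise. This proves NP-hardness.

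**The bound in $\varepsilon$.** Under the Exponential Time Hypothesis, 3-SAT with $r$ clauses cannot be solved in time $2^{o(r)}$ [18]. The standard reduction to SUBSET SUM [19], followed by the addition of two numbers, turns such a formula into a PARTITION instance with $O(r)$ integers of $O(r)$ bits. For that instance, $N$ and $B$ are polynomial in $r$, and $\lambda^3/W\ge2^{-O(r)}$. An algorithm with running time $(NB)^{O(1)}\varepsilon^{-o(1)}$ would decide the formula in time $2^{o(r)}$. ∎

## V. Conclusion and Future Work

Under Assumption 1 and with a fixed reserve in the speed and acceleration limits, the order, time and controls of arbitrarily many simultaneous lane changes can be optimized jointly. The work per vehicle is polynomial in the inverse accuracy. Exact optimization is NP-hard, and under the Exponential Time Hypothesis the dependence on accuracy cannot be made subpolynomial.

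The exponent $c(K,\eta)$ given by our proof is very large, so Theorem 2 is a complexity result and does not yet provide a real-time controller. We do not know whether the running time can also be made polynomial in $1/\eta$, or whether the margin in the initial gaps can be removed. Our model also has one common terminal time and covers only the longitudinal phase. Individual lane change times and the lateral motion remain to be treated.
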